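\documentclass[aps,physrev,onecolumn]{revtex4-2}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Learning local Clifford stabilizers in constant depth:\\ The StateHSP on powers of a solvable group}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Lee, Gross, Fukami and Jiang gave a constant-depth algorithm that finds a hidden involution of a quantum state in $\D_4^N$, the product of $N$ dihedral groups of order $8$, from $O(N^2/\varepsilon^2)$ copies, where $\varepsilon$ is the promised gap. We show that $\D_4$ can be replaced by any fixed finite solvable group $G$. Our algorithm finds an arbitrary hidden subgroup of $G^N$ from $O(N^{\kappa}/\varepsilon)$ copies of a pure or mixed state, for an explicit constant $\kappa$. It uses polynomial classical time and a circuit of constant depth with classical feed-forward. Earlier direct algorithms of this kind required a nilpotent group, and the earlier route to solvable groups performs Gaussian elimination in superposition. As an application, we learn the group of local Clifford symmetries of an $N$-qubit state in constant depth. For $\D_4$ we obtain $O(N^2/\varepsilon)$ copies. The dependence on $\varepsilon$ is optimal, and lowering the exponent of $N$ in polynomial time would give a new algorithm for subset sum over $\Z_4^N$.
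\end{abstract}

\maketitle

\section{Introduction}

Testing whether a given unitary fixes a quantum state is easy. Finding the unitaries that fix it, among exponentially many candidates, is the state hidden subgroup problem (StateHSP) \cite{BGW}. We use the following version, which allows mixed states.

\begin{defn}[StateHSP]\label{def:shsp}
Let $R$ be a unitary representation of a finite group $\Gamma$, and let $0<\varepsilon\le1$ be known. We receive copies of a state $\rho$, whose \emph{characteristic function} is $\chi(g)=\tr[\rho R(g)]$. For some subgroup $H\le\Gamma$, we are promised that
\begin{enumerate}
\item $\chi(h)=1$ for every $h\in H$;
\item $\operatorname{Re}\chi(g)\le1-\varepsilon$ for every $g\notin H$.
\end{enumerate}
The task is to output generators of $H$.
\end{defn}

The usual promise $|\chi(g)|\le1-\varepsilon$ implies the second condition. For abelian $\Gamma$, Fourier sampling solves the problem with $O(\log|\Gamma|/\varepsilon)$ copies \cite{HEC}; see Ref.~\cite{LCEB} for the optimal bounds.

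Lee, Gross, Fukami and Jiang \cite{LGFJ} treated the non-abelian group $\D_4^N$, with $H$ generated by one involution. Their algorithm uses $O(N^2/\varepsilon^2)$ copies, polynomial classical time and circuits of constant depth. It measures the center of the group on each copy, and then combines copies whose outcomes cancel. Epperly, Lee and Surti \cite{ELS} extended this approach to arbitrary subgroups of nilpotent groups that have bounded class and a commutator subgroup of bounded exponent.

Both algorithms rely on centrality. Measuring a central subgroup preserves the hidden symmetry, while measuring a non-central one can destroy it. This rules out even the single-qubit Clifford group, which is $S_4$ modulo phases and has trivial center. Ref.~\cite{ELS} identifies this obstacle and asks for an extension to solvable groups of bounded exponent and derived length (its second open question).

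\subsection*{Outline of work}

We show that centrality is not needed, even in constant depth. For every fixed finite solvable group $G$, we solve the StateHSP on $G^N$ for all hidden subgroups, with $O(N^\kappa/\varepsilon)$ copies, polynomial classical time and constant quantum depth. For $G=\D_4$ the exponent is $\kappa=2$.

The main idea is to undo harmful measurements after seeing their outcomes. We measure a non-central subgroup on many batches of copies, and a classical computer selects outcomes that cancel. The effect of the unwanted measurements is then removed by further measurements and a correction. All linear algebra is done classically.

Section~\ref{sec:setup} gives the problem, the circuit model and the earlier work, and Sec.~\ref{sec:prelim} fixes notation. Section~\ref{sec:algo} describes the algorithm. Section~\ref{sec:main} states the main theorem and derives it from four propositions. It also explains why the bound for $\D_4$ is likely to be hard to improve. The propositions are proved in Sec.~\ref{sec:proofs}. Section~\ref{sec:ext} removes the assumption that the group is a direct power, which answers the question of Ref.~\cite{ELS} with a direct algorithm.

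\section{Setup}\label{sec:setup}

\subsection{Problem and motivation}

\begin{defn}[Local StateHSP]\label{def:local}
Fix a nontrivial finite group $G$ and a finite-dimensional unitary representation $R_1$ of $G$. The local StateHSP on $N$ sites is the problem of Def.~\ref{def:shsp} with $\Gamma=G^N$ and $R=R_1^{\otimes N}$.
\end{defn}

A finite group $G$ is solvable exactly when it has a series of subgroups, each normal in $G$,
\begin{equation}\label{eq:series}
G=G_0\ge G_1\ge\dots\ge G_\ell=1,
\end{equation}
in which $G/G_1$ is abelian and $G_{i-1}/G_i$ is an elementary abelian $p_i$-group for $2\le i\le\ell$. Our copy bound depends on this series and on the following result.

\begin{fact}[Zero sums, {\cite[Theorem 2]{II}}]\label{fact:zero}
For each odd prime $p$ there are a constant $\zeta_p=O(p\log p)$ and a deterministic polynomial-time algorithm that finds a nonempty zero-sum subsequence in any sequence of $L$ vectors of $\F_p^n$, for a suitable $L=O(n^{\zeta_p})$. The implied constant depends on $p$. One can take $\zeta_3=2$.
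\end{fact}

We define the exponent of the series by
\begin{equation}\label{eq:kappa}
\kappa=1+\sum_{i=2}^{\ell}e(p_i),\qquad e(2)=1,\qquad e(p)=p-1+\zeta_p\quad(p\text{ odd}).
\end{equation}
For example, $\kappa=2$ for $\D_4$, $Q_8$ and $A_4$. The series $S_4\ge A_4\ge\Z_2^2\ge1$ gives $\kappa=1+4+1=6$. The upper unitriangular $k\times k$ matrices over $\F_2$ have nilpotency class $k-1$, but only $\kappa=\lceil\log_2k\rceil$: take $G_i$ to be the matrices whose first $2^i-1$ superdiagonals vanish.

\medskip
\textit{(a) $T$-conjugated stabilizers --} The multiple-squares problem of Ref.~\cite{LGFJ} has $G=\D_4$ and $|H|=2$. Allowing any $H$ covers states with many such stabilizers.

\medskip
\textit{(b) Local Clifford symmetries --} With $G=S_4$, the problem asks which tensor products of single-qubit Clifford gates fix a state up to a phase. These include operators such as a transversal Hadamard gate. The group $S_4$ is solvable but not nilpotent.

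\medskip
\textit{(c) The ordinary HSP --} One query to a function hiding $H\le G^N$ prepares a coset state, which is an instance with $\varepsilon=1$. Our theorem therefore solves this HSP with one round of $O(N^\kappa)$ parallel queries and constant further depth.

\subsection{Shallow adaptive circuits}

A \emph{shallow adaptive circuit} has a constant number of layers and acts on the input copies and polynomially many ancillas. Each layer applies gates and measurements to disjoint sets of $O(1)$ registers of bounded dimension. The gates come from a fixed finite set, and there is no geometric restriction. Between layers, a randomized polynomial-time classical computer reads the outcomes and chooses the next layer.

The algorithm of Ref.~\cite{LGFJ} also uses such feed-forward: its Bell measurements are chosen by Gaussian elimination on earlier outcomes. The bound on size matters, since without it this model implements every unitary in constant depth \cite{Cao}.

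\subsection{Connection to previous solutions}

Polynomial time alone, with no bound on depth, was already available for our groups. Friedl, Ivanyos, Magniez, Santha and Sen \cite{FIMSS} solve the HSP when the commutator subgroup is solvable of bounded exponent and derived length. The StateHSP reduces to the HSP by orthogonality amplification \cite{FIMSS,BGW}. Their recursion erases a group element by running a hidden shift solver, including its Gaussian elimination, in superposition. We know of no way to do that in constant depth. We borrow their recursion over normal subgroups and their linearization method for hidden shifts, but we run the solver only on classical data.

Cancelling the characters of a central subgroup by zero sums appears in Refs.~\cite{Bacon,II,LGFJ,ELS}. Recovering $H$ from its intersection with a normal subgroup and its image in the quotient goes back to Ref.~\cite{IMS}, and is also used in Ref.~\cite{ELS}. Over $\D_4^N$, Ref.~\cite{ELS} reports $O(N^3\log(N/\delta))$ copies for its application to XS stabilizer states, with failure probability $\delta$. Holt and Subramanian \cite{HS} solve the StateHSP for normal subgroups and for near-Hamiltonian groups. Imran and Sands \cite{IS} solve the HSP in nilpotent groups of bounded class with unbounded primes, a regime that we do not cover.

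What is new here is the treatment of non-central normal subgroups in constant depth (Props.~\ref{prop:two} and \ref{prop:odd}), together with the resulting copy bounds. The linear dependence on $1/\varepsilon$ is the easy part. It comes from amplifying the gap once, at the start, and only to a constant.

\section{Representation preliminaries}\label{sec:prelim}

In this section $\Gamma$ is any finite group and $H\le\Gamma$. For the analysis we replace each mixed state by a purification $\Psi$, whose purifying register is never touched. Then $\chi(h)=1$ means $R(h)\Psi=\Psi$.

\medskip
\textit{Sources and flags --} A \emph{source} for $(\Gamma,H)$ is a state together with a representation such that $\chi=1$ on $H$ and $|\chi|\le1/2$ off $H$.

To \emph{flag} a pair $(\Psi,R)$ is to replace it by the state $\ket+\otimes\Psi$ and the representation $\ket0\bra0\otimes I+\ket1\bra1\otimes R$. This changes $\chi$ to $(1+\chi)/2$. Tensor products multiply characteristic functions. Under the promise of Def.~\ref{def:shsp}, every $g\notin H$ has
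\[
\Big|\frac{1+\chi(g)}2\Big|^2\le\frac{1+\operatorname{Re}\chi(g)}2\le1-\frac\varepsilon2 .
\]
Since $e^{-3/4}<1/2$, a collection of $\lceil3/\varepsilon\rceil$ flagged input copies is a source. The \emph{coset state}
\[
\sigma_H=\frac1{|\Gamma|}\sum_{x^{-1}x'\in H}\ket x\bra{x'},\qquad R(g)\ket x=\ket{xg^{-1}},
\]
is also a source, since its characteristic function is the indicator of $H$.

\medskip
\textit{Fourier sampling --} Let $B\le\Gamma$ be abelian. Jointly measuring the operators $R(b)$, $b\in B$, on a source gives a character $\lambda$ with $\E\,\lambda(b)=\chi(b)$. This character is trivial on $B\cap H$, and
\begin{equation}\label{eq:quarter}
\Pr[\lambda(b)\ne1]\ge\tfrac12\big(1-\operatorname{Re}\chi(b)\big)\ge\tfrac14\qquad(b\in B\setminus H).
\end{equation}
So the common kernel of $s$ samples is $B\cap H$, except with probability at most $|B|(3/4)^s$. This is the abelian algorithm of Ref.~\cite{HEC}.

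\medskip
\textit{Charges --} Let $A\cong\F_p^n$ be a normal subgroup of $\Gamma$, let $\hat A$ be the space of linear forms on $A$, and let $\omega=e^{2\pi i/p}$. Put
\[
A_0=A\cap H,\qquad V=\{y\in\hat A:\ y\text{ vanishes on }A_0\}.
\]
For any representation $R$, the projector onto \emph{charge} $y\in\hat A$ is
\[
P_y=\frac1{|A|}\sum_{a\in A}\omega^{-y(a)}R(a).
\]
It satisfies
\begin{equation}\label{eq:conj}
R(a)P_y=\omega^{y(a)}P_y,\qquad R(g)^{-1}P_yR(g)=P_{y^g},\qquad\text{where }y^g(a)=y(gag^{-1}).
\end{equation}
The second identity shows why measuring a non-central charge can break the symmetry $H$. Charges add under tensor products, and an $H$-invariant state has all its charges in $V$. Each nonzero linear form on $V$ is $y\mapsto y(a)$ for some $a\in A\setminus A_0$. By Eq.~\eqref{eq:quarter}, such a form is nonzero on the charge of a source with probability at least $1/4$.

\medskip
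\textit{Blocks --} A \emph{probe} is obtained by taking the tensor product of $p-1$ flagged sources, called its \emph{inner register}, and flagging it once more. We call this last qubit the \emph{outer flag}. A \emph{block} consists of $s$ probes. We write $\Phi$ for its state and $U$ for its representation. Flagging takes the bound $1/2$ to $3/4$, and then $3/4$ to $7/8$, so
\begin{equation}\label{eq:block}
U(h)\Phi=\Phi\quad(h\in H),\qquad|\langle\Phi|U(g)\Phi\rangle|\le(7/8)^s\quad(g\notin H).
\end{equation}

\medskip
\textit{Pointers --} Fix a set $\mathcal T$ of coset representatives for $A$ in $\Gamma$. A \emph{pointer} is a register with basis $\mathcal T$, prepared in the uniform superposition. We identify its basis with $\Gamma/A$. The next lemma is an approximate form of Ref.~\cite[Lemma 1]{II}.

\begin{lem}[Recognizing a coset state]\label{lem:gram}
Suppose that unit vectors $E(\tau)$, $\tau\in\mathcal T$, satisfy
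\[
\big|\langle E(\tau)|E(\tau')\rangle-\mathbf 1[\tau^{-1}\tau'\in HA]\big|\le\eta\quad\text{for all }\tau,\tau'.
\]
Then the first register of $|\mathcal T|^{-1/2}\sum_\tau\ket\tau\otimes E(\tau)$ is within $|\Gamma|\eta$, in trace norm, of the coset state $\sigma_{HA/A}$ of $\Gamma/A$.
\end{lem}

\begin{proof}
The two density matrices have $|\mathcal T|^2$ entries, which differ by at most $\eta/|\mathcal T|$ each. The trace norm is at most the sum of the absolute values of the entries.
\end{proof}

\section{Algorithm}\label{sec:algo}

\subsection{The solvable StateHSP algorithm}

Let $K_i=G_i^N$. Put $\Gamma_i=\Gamma/K_i$ and $A_i=K_{i-1}/K_i$, and let $H_i$ be the image of $H$ in $\Gamma_i$. Thus $\Gamma_i/A_i=\Gamma_{i-1}$, the group $\Gamma_1$ is abelian, and $H_\ell=H$.

A \emph{level-$i$ source} is a source for $(\Gamma_i,H_i)$. A level-$\ell$ source consists of $\lceil3/\varepsilon\rceil$ flagged input copies. For $i\ge2$, an approximate level-$(i-1)$ source is made from level-$i$ sources, with $A=A_i$, by the \textbf{pooled quotient subroutine} if $p_i=2$ and by the \textbf{rejection quotient subroutine} if $p_i$ is odd. Every call of a subroutine uses fresh sources.

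\begin{enumerate}
\item Find generators of $H_1$ by Fourier sampling on level-$1$ sources.
\item For $i=2,\dots,\ell$, use level-$i$ sources as follows.
\begin{enumerate}
\item Find a basis of $H_i\cap A_i$ by Fourier sampling over $A_i$.
\item For each generator of $H_{i-1}$, choose a preimage $g\in\Gamma_i$. Apply $U(g)$ to a block and run the \textbf{shift decoding subroutine}, obtaining $\hat a\in A_i$. Keep the element $\hat a^{-1}g$.
\item Take the basis and the kept elements as generators of $H_i$.
\end{enumerate}
\item Output the generators of $H_\ell$.
\end{enumerate}

\subsection{Subroutines}

The subroutines are stated for the general triple $(\Gamma,H,A)$ of Sec.~\ref{sec:prelim}. None of them needs to know $A_0$ or $V$. The first adapts the linearization method of Ref.~\cite{FIMSS}.

\begin{defn}[Shift decoding subroutine]\label{def:decode}
The input is a block.
\begin{enumerate}
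\item For each probe $j$, measure the charge $y_j$ of the inner register. Choose $z_j\in\F_p$ uniformly, and measure the outer flag in the basis $(\ket0\pm\omega^{z_j}\ket1)/\sqrt2$. Let $J$ be the set of probes with outcome $-$.
\item By solving linear equations for its coefficients, find a homogeneous polynomial $f(y,z)$ of degree $p-1$ on $\hat A\times\F_p$ with $f(y_j,z_j)=1$ for all $j\in J$. If there is none, set $f=0$.
\item The coefficient of $z^{p-2}$ in $f$ has the form $y\mapsto y(\hat a)$ for a unique $\hat a\in A$. Output $\hat a$.
\end{enumerate}
\end{defn}

For $p=2$ we want to select a set of sources with total charge zero while learning nothing else about their charges. We reveal only random linear combinations of the charges, in the spirit of the masking used in constant-round secure computation \cite{BB}. The unselected sources are then used to remove the leftover entanglement.

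\begin{defn}[Pooled quotient subroutine, $p=2$]\label{def:pool}
The input is $s$ sources.
\begin{enumerate}
\item Coherently record the charge $y_j$ of each source in an ancilla, without measuring it. Let $Y$ be the $n\times s$ matrix with columns $y_j$.
\item Prepare registers $b_0,\dots,b_n$, each in the uniform superposition over $\F_2^s$. Measure the vectors $u_i=Yb_i$.
\item Classically find a nonempty set $T$ with $\sum_{i\in T}u_i=0$, and choose $i_0\in T$. Add the other registers $b_i$, $i\in T$, into $b_{i_0}$, and measure $b_{i_0}$. Let $S$ be the support of the outcome and $\bar S$ its complement.
\item Measure the columns $Y_{\bar S}$. Classically find a linear map $X:\hat A\to\F_2^{\bar S}$ such that $Y_{\bar S}Xv=v$ for every $v$ in the span of these columns. For each $i\ne i_0$, apply
\begin{equation}\label{eq:decouple}
b_{i,\bar S}\longmapsto b_{i,\bar S}+XY_S\,b_{i,S}.
\end{equation}
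\item Undo the recording of $y_j$ for $j\in S$. Prepare a pointer $\tau$, apply $R(\tau)$ to each source in $S$, and output the pointer.
\end{enumerate}
\end{defn}

For odd $p$, a linear dependence among charges does not describe a subset, so we proceed differently. We first entangle every block with the pointer and measure its charge. We then keep a zero-sum set of blocks and disentangle the rest. This is possible because a charge projector is a linear combination of the shifts $U(a)$. Learning which shift occurred reduces its effect to a known phase.

\begin{defn}[Rejection quotient subroutine, $p$ odd]\label{def:reject}
The input is $L$ blocks, with $L$ as in Fact~\ref{fact:zero}.
\begin{enumerate}
\item Prepare a pointer $\tau$ and apply $U(\tau)$ to every block.
\item Measure the total charge $u_i$ of each block $i$.
\item Use Fact~\ref{fact:zero} to find a nonempty set $T$ with $\sum_{i\in T}u_i=0$.
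\item For each $i\notin T$, apply $U(\tau)^{-1}$ to block $i$ and run the shift decoding subroutine on it, obtaining $\hat a_i$. Multiply the pointer state $\ket\tau$ by $\omega^{u_i(\tau\hat a_i\tau^{-1})}$.
\item Output the pointer.
\end{enumerate}
\end{defn}

\section{Main theorem and supporting results}\label{sec:main}

\begin{thm}[StateHSP on powers of a solvable group]\label{thm:main}
Fix a nontrivial finite solvable group $G$, a representation $R_1$, and a series \eqref{eq:series} with exponent $\kappa$. For every $N$, $\varepsilon$ and $0<\delta<1$, a shallow adaptive circuit solves the local StateHSP with probability at least $1-\delta$, using
\[
O\big(\varepsilon^{-1}N^{\kappa-1}(N+\log(1/\delta))\big)
\]
copies. The hidden subgroup is arbitrary and the state may be mixed. The circuit size and classical time are $\poly(N,1/\varepsilon,\log(1/\delta))$. The depth and the implied constants depend only on $G$, $R_1$ and the series.
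\end{thm}

\begin{cor}[Multiple squares]\label{cor:squares}
For any fixed representation $R_1$ of $\D_4$, a shallow adaptive circuit finds an arbitrary hidden subgroup of $\D_4^N$ from $O(N^2/\varepsilon)$ copies, with failure probability at most $2^{-N}$.
\end{cor}

\begin{cor}[Local Clifford symmetries]\label{cor:clifford}
Let $\psi$ be a pure $N$-qubit state. Suppose that for every product $C$ of single-qubit Clifford gates, $|\langle\psi|C\psi\rangle|$ is either $1$ or at most $1-\varepsilon$. A shallow adaptive circuit finds the group of those $C$ that fix $\psi$ up to a phase, from $O(N^6/\varepsilon)$ copies, with failure probability at most $2^{-N}$.
\end{cor}

\begin{proof}
Choose each factor of $C$ in $SU(2)$. The factors then lie in the binary octahedral group, which has exponent $24$ and is a double cover of $S_4$. The $24$th tensor power of its defining representation is a representation $R_1$ of $S_4$. The state $\psi^{\otimes24}$ has characteristic function $\langle\psi|C\psi\rangle^{24}$. This equals $1$ when $\psi$ is an eigenvector of $C$, because $C^{24}=I$. Otherwise it has modulus at most $1-\varepsilon$. Apply Theorem~\ref{thm:main} with $\kappa=6$.
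\end{proof}

The next three propositions concern a general triple $(\Gamma,H,A)$. In them, $m\ge\log_2|\Gamma|$ and $c\ge1$ are arbitrary, and the implied constants depend only on $p$.

\medskip
\textit{Shifts can be decoded --} We use this both to lift generators and to reject blocks.

\begin{prop}[Shift decoding]\label{prop:decode}
There is a block size $s=O(cm^{p-1})$ such that the following holds for it and for all larger sizes. For every $a\in A$, the shift decoding subroutine applied to $U(a)\Phi$ outputs an element of $aA_0$, except with probability at most $2^{-cm}$.
\end{prop}

\medskip
\textit{Sources pass to quotients --} Neither of the following results assumes that $A$ is central, or that $H$ or $A_0$ is normal. The output states are averaged over all measurement outcomes.

\begin{prop}[Quotients for $p=2$]\label{prop:two}
With $O(cm)$ sources, the pooled quotient subroutine outputs a state within $2^{-cm}$ of $\sigma_{HA/A}$ in trace norm.
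\end{prop}

\begin{prop}[Quotients for odd $p$]\label{prop:odd}
With $O(cm^{p-1+\zeta_p})$ sources, the rejection quotient subroutine outputs a state within $2^{-cm}$ of $\sigma_{HA/A}$ in trace norm.
\end{prop}

\medskip
\textit{The subroutines are shallow --} The subroutines use products over sites and polynomial maps of degree at most two. Everything else is classical.

\begin{prop}[Depth]\label{prop:depth}
In the local StateHSP, Fourier sampling and the three subroutines are implemented exactly, at every level, by shallow adaptive circuits.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=\lceil\log_2|\Gamma|\rceil$, so that $N\le m=O(N)$. Choose all sizes so that each call of a subroutine or of Fourier sampling, when given exact sources, has error at most $2^{-cm}$. The constant $c$ is fixed below.

Suppose first that no call errs, and that $H_{i-1}$ has been found. An element $g$ chosen in Step 2(b) can be written as $g=ah$ with $a\in A_i$ and $h\in H_i$. Then $U(g)\Phi=U(a)\Phi$, so the decoder returns $\hat a=aa_0$ with $a_0\in H_i\cap A_i$. Hence $\hat a^{-1}g=a_0^{-1}h$ lies in $H_i$ and has the same image as $g$ in $\Gamma_{i-1}$. The elements in Step 2(c) thus generate a subgroup of $H_i$ that contains $H_i\cap A_i$ and maps onto $H_{i-1}$. This subgroup is $H_i$. We store at most $\log_2|\Gamma_1|$ generators in Step 1 and add at most $\log_2|A_i|$ at level $i$, so there are never more than $m$.

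Next we count copies. By Props.~\ref{prop:two} and \ref{prop:odd}, one level-$i$ source costs
\[
O\big(\varepsilon^{-1}m^{e(p_{i+1})+\dots+e(p_\ell)}\big)
\]
copies. Step 1 uses $O(m)$ level-$1$ sources, hence $O(m^\kappa/\varepsilon)$ copies. Step 2 uses $O(m\cdot m^{p_i-1})$ level-$i$ sources. Since $p_i-1\le e(p_i)$, this also costs $O(m^\kappa/\varepsilon)$ copies.

To bound the error, replace the outputs of the quotient subroutines by exact coset states, one at a time, starting with the calls that use level-$\ell$ sources. Each call then has exact inputs when it is replaced, so each replacement changes the output distribution by at most $2^{-cm}$. The total number of calls of all kinds is at most $C(cm)^\kappa$, with $C$ independent of $c$, $N$ and $\varepsilon$. For a large enough constant $c$, the failure probability is therefore at most $C(cm)^\kappa2^{-cm}\le2^{-m-2}$.

Now make $k=\lceil2\log_2(1/\delta)/N\rceil$ independent runs and output the subgroup that occurs most often. Subgroups of $G^N$ can be compared in polynomial time, since $G^N$ is a permutation group on $N|G|$ points \cite{FHL}. At least half of the runs fail with probability at most $2^k(2^{-N-2})^{k/2}\le\delta$. This gives the stated number of copies.

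Finally, the runs are made in parallel, as are the calls at a given level within each step. There are $\ell$ levels and $O(\ell)$ steps, so Prop.~\ref{prop:depth} gives constant depth.
\end{proof}

\medskip
\textit{The bound for multiple squares is hard to improve --} The last proposition is not needed for the theorem. It limits improvements of Cor.~\ref{cor:squares} in both parameters.

\begin{prop}[A subset sum barrier]\label{prop:barrier}
Let $R_1$ be the regular representation of $\D_4$. Suppose an algorithm solves the local StateHSP for all mixed states with $|H|=2$, with probability at least $2/3$, using $M$ copies and time $t$. Put $q=\lfloor6\varepsilon M\rfloor$. Then there is a quantum algorithm, running in time $\poly(t,M,N)$, that receives independent uniform vectors $y_1,\dots,y_q,u\in\Z_4^N$ and, with probability at least $1/4$, finds $x\in\{0,1\}^q$ with $\sum_jx_jy_j=u$. In particular, $M\ge(N-1)/(3\varepsilon)$.
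\end{prop}

So the factor $1/\varepsilon$ is necessary. Moreover, a polynomial-time algorithm using $O(N^{2-\gamma}/\varepsilon)$ copies, for some $\gamma>0$, would solve this subset sum problem with $O(N^{2-\gamma})$ vectors. Two rounds of Gaussian elimination need $\Theta(N^2)$ vectors, and we know of no polynomial-time algorithm with a smaller exponent. See Refs.~\cite{KOW,KMOSW} for the analogous problem over prime fields. This evidence for $N^2$ is conditional, and it concerns the general problem of Cor.~\ref{cor:squares}, which allows mixed states.

\section{Proofs}\label{sec:proofs}

\subsection{Shifts can be decoded}

The charge of a source need not be close to uniform on $V$. The inner register of a probe corrects this just enough for linearization to work. The argument uses discrete derivatives, as in the work of Bogdanov and Viola on sums of small-bias distributions \cite{BV}.

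\begin{lem}[Anti-concentration]\label{lem:anti}
Let $F$ be a nonzero polynomial on $V$ of degree at most $p-1$. The charge $y$ of an inner register satisfies $\Pr[F(y)\ne0]\ge8^{-(p-1)}$.
\end{lem}

\begin{proof}
The charge is distributed as $\sum_{i=1}^{p-1}\beta_iy^{(i)}$, where the $\beta_i$ are uniform bits, the $y^{(i)}$ are charges of sources, and all are independent. Let $d=\deg F$. The case $d=0$ is immediate. Otherwise,
\[
\Delta(v_1,\dots,v_d)=\sum_{\beta\in\{0,1\}^d}(-1)^{d-|\beta|}F\Big(\sum_i\beta_iv_i\Big)
\]
is a multilinear form. It satisfies $\Delta(v,\dots,v)=d!\,F_d(v)$, where $F_d$ is the homogeneous part of $F$ of degree $d$. Since $d<p$, the form $\Delta$ is nonzero.

Substitute $y^{(1)},\dots,y^{(d)}$ one at a time. Suppose the form in the remaining arguments is nonzero. Some choice of the later arguments makes it a nonzero linear form in the next argument. So it remains nonzero after the next substitution with probability at least $1/4$. Hence $\Delta(y^{(1)},\dots,y^{(d)})\ne0$ with probability at least $4^{-d}$. In that event, $F$ is nonzero at one of the points in the sum defining $\Delta$. The bits $\beta_1,\dots,\beta_{p-1}$ select that point with probability at least $2^{-(p-1)}$.
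\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:decode}]
On the input $U(a)\Phi$, the probes are independent. Measuring the inner register of probe $j$ gives $y_j\in V$ with the distribution in Lemma~\ref{lem:anti}, and leaves the outer flag in the state $(\ket0+\omega^{y_j(a)}\ket1)/\sqrt2$. The outcome $-$ then has probability $\sin^2[\pi(y_j(a)-z_j)/p]$. It occurs only if $y_j(a)\ne z_j$. Hence
\[
f_a(y,z)=(y(a)-z)^{p-1}
\]
always solves the linear system in Step 2.

Call a homogeneous polynomial $f$ of degree $p-1$ \emph{wrong} if $f-f_a$ restricts to a nonzero polynomial on $V\times\F_p$. The coefficient of $z^{p-2}$ in $f_a$ is $(p-1)(-1)^{p-2}y(a)=y(a)$. So if the solution found is not wrong, then $y(\hat a)=y(a)$ for all $y\in V$, which means $\hat a\in aA_0$.

Fix a wrong $f$, and put $F(y)=(f-f_a)(y,y(a)-1)$ for $y\in V$. In the coordinates $y$ and $w=y(a)-z$, this is the result of setting $w=1$ in a nonzero homogeneous polynomial. So $F$ is nonzero and has degree at most $p-1$. Consider the event that $F(y_j)\ne0$, that $z_j=y_j(a)-1$, and that the outcome is $-$. By Lemma~\ref{lem:anti}, it has probability at least
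\[
\gamma_p=8^{-(p-1)}p^{-1}\sin^2(\pi/p).
\]
In this event $j\in J$ and $f(y_j,z_j)=1+F(y_j)\ne1$, so $f$ is not a solution.

There are at most $p^{(n+1)^{p-1}}$ candidates for $f$. The failure probability is therefore at most $p^{(n+1)^{p-1}}e^{-\gamma_ps}$. Since $n\le m$, the proposition follows.
\end{proof}

\subsection{Unselected sources remove the entanglement when $p=2$}

\begin{proof}[Proof of Prop.~\ref{prop:two}]
Call the measurement outcomes \emph{good} if $|S|\ge s/4$ and the columns of $Y_{\bar S}$ span $V$.

\emph{The outcomes are almost always good.} Everything measured is a function of the basis values $Y,b_0,\dots,b_n$. Their distribution is classical: the columns of $Y$ are independent charges of sources, and the $b_i$ are uniform and independent of $Y$. For a fixed nonempty $T$, the support $S_T$ of $\sum_{i\in T}b_i$ is uniform and independent of $Y$. Hoeffding's inequality gives $\Pr[|S_T|<s/4]\le e^{-s/8}$.

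If the columns outside $S_T$ fail to span $V$, they all vanish on some $a\in A\setminus A_0$. For fixed $a$, each index $j$ independently satisfies both $j\notin S_T$ and $y_j(a)\ne0$ with probability at least $1/8$. A union bound over $T$ and $a$ gives
\begin{equation}\label{eq:bad}
\Pr[\text{not good}]\le2^{n+1}\big(e^{-s/8}+2^n(7/8)^s\big).
\end{equation}

\emph{Good outcomes leave exactly a zero-charge projection.} Write $\Psi_Y=\bigotimes_jP_{y_j}\Psi$ and $\ket{C_u(Y)}=\sum_{b:\,Yb=u}\ket b$. After Step 2 the state is proportional to
\[
\sum_Y\Psi_Y\otimes\ket Y\otimes\bigotimes_{i=0}^n\ket{C_{u_i}(Y)}.
\]
The addition in Step 3 replaces the constraint $Yb_{i_0}=u_{i_0}$ by $Yb_{i_0}=0$ and leaves the other constraints unchanged. After $b_{i_0}$ and $Y_{\bar S}$ are measured, the state is proportional to
\begin{equation}\label{eq:after}
\sum_{Y_S:\ \sum_{j\in S}y_j=0}\Psi_Y\otimes\ket Y\otimes\bigotimes_{i\ne i_0}\ket{C_{u_i}(Y)},
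\end{equation}
with $Y_{\bar S}$ fixed. In every nonzero term, the columns of $Y_S$ lie in $V$. For good outcomes we therefore have $Y_{\bar S}XY_S=Y_S$. So the map \eqref{eq:decouple} is a bijection
\[
\{b:\ Y_Sb_S+Y_{\bar S}b_{\bar S}=u_i\}\longrightarrow\{b:\ Y_{\bar S}b_{\bar S}=u_i\}.
\]
The set on the right does not depend on $Y_S$, and the registers $b_i$ factor out of Eq.~\eqref{eq:after}. Once the recording is undone, the sources in $S$ are in a state proportional to $P_0\Psi^{\otimes k}$, in product with everything else. Here $k=|S|$, and $P_0$ projects onto total charge zero.

\emph{The pointer is close to a coset state.} Let $E(\tau)$ be the normalization of $R(\tau)^{\otimes k}P_0\Psi^{\otimes k}$. By Eq.~\eqref{eq:conj}, $P_0$ commutes with every $R(g)^{\otimes k}$. With $g=\tau^{-1}\tau'$, this gives
\[
\langle E(\tau)|E(\tau')\rangle=\frac{\sum_{a\in A}\chi(ga)^k}{\sum_{a\in A}\chi(a)^k}.
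\]
For $g\in HA$ this equals $1$, since both $H$ and $A$ fix $P_0\Psi^{\otimes k}$. For $g\notin HA$, the numerator has modulus at most $2^{n-k}$ and the denominator is at least $1-2^{n-k}$. When $s\ge4(n+1)$, the ratio thus has modulus at most $2^{n+1-s/4}$.

By Lemma~\ref{lem:gram}, the total error is at most $|\Gamma|2^{n+1-s/4}$ plus twice the bound \eqref{eq:bad}. This is at most $2^{-cm}$ for some $s=O(cm)$.
\end{proof}

\subsection{Measured blocks can be rejected when $p$ is odd}

Model the shift decoding subroutine as an isometry $W$ that retains its random choices, its measurement outcomes and its output $\hat a$. For $v\in\hat A$, let $Z_v$ be the unitary that multiplies by $\omega^{v(\hat a)}$. Let $\eta$ bound the failure probability in Prop.~\ref{prop:decode}. In this subsection $P_v$ denotes a charge projector of the block representation $U$.

The next lemma says that decoding and a phase correction make all possible charges look alike.

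\begin{lem}[Erasing a charge]\label{lem:erase}
If $v\notin V$, then $P_v\Phi=0$. If $v\in V$, then
\[
\|Z_vWP_v\Phi-WP_0\Phi\|\le2\sqrt\eta .
\]
\end{lem}

\begin{proof}
The first statement holds because $A_0$ fixes $\Phi$. For the second, expand both projectors:
\[
Z_vWP_v\Phi-WP_0\Phi=\frac1{|A|}\sum_{a\in A}\big(\omega^{-v(a)}Z_v-I\big)WU(a)\Phi .
\]
Since $v$ vanishes on $A_0$, the operator in parentheses is zero on the subspace where $\hat a\in aA_0$. It has norm at most $2$. The component of $WU(a)\Phi$ outside that subspace has norm at most $\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:odd}]
Every operation after the preparation of the pointer is diagonal in $\tau$. Keeping all measurement records coherently, the final state is $|\mathcal T|^{-1/2}\sum_\tau\ket\tau\otimes E(\tau)$, where
\[
E(\tau)=\sum_{\mathbf u\in\hat A^L}\ket{\mathbf u}\otimes\bigotimes_{i\in T(\mathbf u)}\alpha_{u_i}(\tau)\otimes\bigotimes_{i\notin T(\mathbf u)}\beta_{u_i}(\tau).
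\]
Here $T(\mathbf u)$ is the set chosen in Step 3. By Eq.~\eqref{eq:conj}, the kept and rejected blocks contribute, respectively,
\[
\alpha_u(\tau)=P_uU(\tau)\Phi,\qquad\beta_u(\tau)=Z_{u^\tau}WP_{u^\tau}\Phi .
\]
These two vectors have the same norm $w_u(\tau)$, and $\sum_uw_u(\tau)^2=1$. In particular, $E(\tau)$ is a unit vector. We check the hypothesis of Lemma~\ref{lem:gram}.

\emph{Case $\tau^{-1}\tau'\notin HA$.} No element $\tau^{-1}a\tau'$ with $a\in A$ lies in $H$. Expanding $P_u$ and using Eq.~\eqref{eq:block},
\[
|\langle\alpha_u(\tau)|\alpha_u(\tau')\rangle|\le(7/8)^s\quad\text{for every }u.
\]
The overlap $\langle E(\tau)|E(\tau')\rangle$ is a sum over $\mathbf u$ of products over blocks. Group the terms by the least element $i$ of the nonempty set $T(\mathbf u)$. Use the bound above for block $i$, and the bound $w_{u_j}(\tau)w_{u_j}(\tau')$ for each other block $j$. By the Cauchy--Schwarz inequality, the latter sums to at most $1$ over $u_j$. Hence
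\begin{equation}\label{eq:far}
|\langle E(\tau)|E(\tau')\rangle|\le L|A|(7/8)^s .
\end{equation}

\emph{Case $\tau^{-1}\tau'\in HA$.} Since $A$ is normal, $\tau'=a\tau h$ for some $a\in A$ and $h\in H$. Then
\[
\alpha_u(\tau')=\omega^{u(a)}\alpha_u(\tau).
\]
Thus $w_u(\tau')=w_u(\tau)$. Also, since $\sum_{i\in T(\mathbf u)}u_i=0$, the tensor product of the kept blocks is exactly the same for $\tau$ and $\tau'$.

For the rejected blocks, commutativity of $A$ gives $u^{\tau'}(x)=u^\tau(hxh^{-1})$ for $x\in A$. The element $h$ normalizes $A_0=A\cap H$, so $u^{\tau'}\in V$ if and only if $u^\tau\in V$. By Lemma~\ref{lem:erase}, the vectors $\beta_u(\tau)$ and $\beta_u(\tau')$ are either both zero or both within $2\sqrt\eta$ of $WP_0\Phi$. In either case,
\[
\|\beta_u(\tau)-\beta_u(\tau')\|\le4\sqrt\eta .
\]
Pass from $E(\tau)$ to $E(\tau')$ in $L$ steps. In step $i$, replace $\beta_{u_i}(\tau)$ by $\beta_{u_i}(\tau')$ in all terms with $i\notin T(\mathbf u)$. Terms with different $\mathbf u$ are orthogonal, so the squared norm of this change is at most
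\[
\sum_{\mathbf u}16\eta\prod_{j\ne i}w_{u_j}(\tau)^2=16|A|\eta .
\]
Therefore
\begin{equation}\label{eq:near}
|\langle E(\tau)|E(\tau')\rangle-1|\le\|E(\tau)-E(\tau')\|\le4L\sqrt{|A|\eta}.
\end{equation}

We have $|A|\le|\Gamma|\le2^m$ and $L=O(m^{\zeta_p})$. By Prop.~\ref{prop:decode}, some $s=O(cm^{p-1})$ makes both \eqref{eq:far} and \eqref{eq:near} at most $2^{-cm}/|\Gamma|$. Lemma~\ref{lem:gram} then gives the required accuracy, and the number of sources used is $(p-1)sL$.
\end{proof}

\subsection{The subroutines are shallow}

We use the standard fact that measurement and feed-forward give unbounded fan-out \cite{HoyerSpalek,BKP}, and include the short argument.

\begin{lem}[Fan-out and quadratic maps]\label{lem:fanout}
The following operations have exact shallow adaptive circuits.
\begin{enumerate}
\item Using registers as computational-basis controls for polynomially many gates on distinct targets, with $O(1)$ controls per gate.
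\item The map $\ket{x,t}\mapsto\ket{x,t+Q(x)}$, where $Q$ is a classically specified polynomial map of degree at most two over $\F_2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let a register hold $x_0\in\Z_d$, possibly in superposition. Prepare $x_1,\dots,x_k$ in uniform superposition and measure all differences $x_j-x_{j-1}$, which takes constant depth. The outcomes are uniform and independent of $x_0$. Shifts by their partial sums produce the map $\ket{x_0}\mapsto\ket{x_0}^{\otimes(k+1)}$. To reverse it, measure the $k$ extra registers in the Fourier basis. The outcomes are again uniform, and they leave a known phase on $\ket{x_0}$, which one gate removes. Applying the controlled gates between these two operations proves the first claim.

In particular, one bit can be added to many targets. Conjugating by Hadamard gates, many bits can be added to one target. For the second claim, compute all the monomials of each output coordinate in separate ancillas, add them to the target, and uncompute them.
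\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:depth}]
Choose the coset representatives site by site. A pointer is then a product of $N$ registers of bounded dimension, as is any register holding an element of $\Gamma_i$ or $A_i$.

Consider the action of a group element, held in such a register, on a source or a block. It is a product of one gate for each site of each constituent input copy or coset state. That gate is controlled by the corresponding site of the group register and by at most three flags. By Lemma~\ref{lem:fanout}, all these gates can be applied in constant depth.

To record a charge, prepare an ancilla in the uniform superposition over $A_i$, apply the action that it controls, and Fourier transform the ancilla site by site. This is a unitary, and its inverse is equally shallow. Measuring the ancilla performs the projective measurement $\{P_y\}$. The same circuit does Fourier sampling over $\Gamma_1$.

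In Def.~\ref{def:pool}, the vectors $Yb_i$, the addition in Step 3 and the update \eqref{eq:decouple} are maps of degree at most two with classically known coefficients. In Def.~\ref{def:reject}, the total phase $\prod_{i\notin T}\omega^{u_i(\tau\hat a_i\tau^{-1})}$ factors over the sites of $\tau$. Each factor is a classically computed diagonal gate whose entries are $p$th roots of unity. The remaining steps are single-register measurements and polynomial-time classical computations.
\end{proof}

\subsection{Fewer copies would solve subset sum}

The link between dihedral coset states and subset sum is well known \cite{BCvD}. The last step below is Regev's technique of uncomputing a secret with a decoder \cite{Regev}, as used in Ref.~\cite{CLZ}.

\begin{proof}[Proof of Prop.~\ref{prop:barrier}]
Let $\mathsf r$ and $\mathsf s$ be the reflection and the rotation that generate $\D_4$. For $k\in\Z_4^N$, write $\mathsf s^k=(\mathsf s^{k_1},\dots,\mathsf s^{k_N})$, let $h_k=(\mathsf r,\dots,\mathsf r)\,\mathsf s^k$, and let $H_k=\{1,h_k\}$. Let $\ket\Gamma$ be the uniform superposition over $\Gamma$. The state
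\[
\rho_k=(1-\varepsilon)\ket\Gamma\bra\Gamma+\varepsilon\,\sigma_{H_k}
\]
has $\chi=1-\varepsilon$ off $H_k$, so it is a valid input.

Suppose we hold a uniform $y\in\Z_4^N$ and the qubit $(\ket0+i^{k\cdot y}\ket1)/\sqrt2$. Append a register proportional to $\sum_{v\in\Z_4^N}i^{-v\cdot y}\ket v$. The joint state is proportional to
\[
\sum_vi^{-v\cdot y}\big(\ket{0,v}+\ket{1,v+k}\big).
\]
Averaged over $y$, it is the uniform mixture of the states $(\ket{0,v}+\ket{1,v+k})/\sqrt2$. Relabel $\ket{0,v}$ as $\ket{\mathsf s^{-v}}$ and $\ket{1,v}$ as $\ket{h_v}$. Since $\mathsf s^{-v}h_k=h_{v+k}$, left multiplication by a uniform element of $\Gamma$ now gives $\sigma_{H_k}$.

To simulate $M$ copies of $\rho_k$, we need a binomial number of such qubits, with mean $\varepsilon M$. By Markov's inequality, this number exceeds $q$ with probability at most $1/6$. So the assumed algorithm yields a measurement $\{E_k\}$, depending on $y_1,\dots,y_q$, that identifies $k$ from
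\[
\psi_k=2^{-q/2}\sum_{x\in\{0,1\}^q}i^{k\cdot\sum_jx_jy_j}\ket x
\]
with probability at least $1/2$ on average over the $y_j$.

Given $u$, prepare $2^{-N}\sum_ki^{-k\cdot u}\ket k\otimes\psi_k$. Run the measurement coherently, subtract its output from the first register, and run it backwards. Then measure $x$. Before this last measurement, the component in which the first register and the workspace are zero is
\[
\xi_u=2^{-N}\sum_ki^{-k\cdot u}E_k\psi_k .
\]
The vector $\phi_u=2^{-N}\sum_ki^{-k\cdot u}\psi_k$ is supported on the solutions $x$. Orthogonality of characters gives
\[
\E_u\|\phi_u\|^2=1,\qquad\E_u\langle\phi_u|\xi_u\rangle=\E_k\langle\psi_k|E_k\psi_k\rangle .
\]
Let $\Pi$ project onto the solutions. Average also over the $y_j$. By the Cauchy--Schwarz inequality, the success probability is at least
\[
\E\|\Pi\xi_u\|^2\ge\frac{|\E\langle\phi_u|\xi_u\rangle|^2}{\E\|\phi_u\|^2}\ge\frac14 .
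\]
Finally, a solution exists with probability at most $2^q/4^N$. Hence $6\varepsilon M\ge q\ge2N-2$.
\end{proof}

\section{Extension to other solvable groups}\label{sec:ext}

The product structure of $G^N$ was used only to implement the gates and to compare subgroups in the majority vote. We now drop it.

Let $\Gamma=K_0\ge K_1\ge\dots\ge K_\ell=1$ be normal subgroups of $\Gamma$, with $\Gamma/K_1$ abelian and $K_{i-1}/K_i$ an elementary abelian $p_i$-group for $i\ge2$. Suppose each factor is given as a product of cyclic groups. Fix coset representatives $t_i(x_i)\in K_{i-1}$ for the elements $x_i\in K_{i-1}/K_i$, with the identity representing the identity. We store $t_1(x_1)\cdots t_\ell(x_\ell)$ by its coordinates $(x_1,\dots,x_\ell)$, and assume that products and inverses can be computed classically in polynomial time.

The cost of the group action now depends on the instance. We therefore count the following as \emph{native gates}, in addition to gates of bounded size:
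\begin{enumerate}
\item adding the coordinates of a product or an inverse into a target register;
\item the controlled action $\sum_g\ket g\bra g\otimes R(g)$ on one copy;
\item Fourier transforms, character phases and (controlled) additions on cyclic coordinates.
\end{enumerate}

\begin{thm}[General solvable StateHSP]\label{thm:general}
Suppose that $\ell$ and $p_2,\dots,p_\ell$ are bounded by a constant. Let $m=\lceil\log_2|\Gamma|\rceil$, and define $\kappa$ by Eq.~\eqref{eq:kappa}. For any representation $R$, the StateHSP on $\Gamma$ can be solved with failure probability at most $2^{-m-2}$ using $O(m^\kappa/\varepsilon)$ copies, polynomial classical time, and a constant number of adaptive layers of polynomially many native gates.
\end{thm}

\begin{proof}
Run the algorithm of Sec.~\ref{sec:algo} with the given $K_i$. Propositions~\ref{prop:decode}--\ref{prop:odd} hold for any finite group. So the correctness proof, the copy count and the error bound for one run in Theorem~\ref{thm:main} apply unchanged. It remains to check the number of layers.

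An element of $\Gamma_i$ is stored by its first $i$ coordinates. The subgroup $A_i$ corresponds to the last of these, and we take $\mathcal T$ to be the elements where that coordinate is zero. Pointers are thus prepared by Fourier transforms. To multiply in $\Gamma_i$, pad with zeros, multiply in $\Gamma$, copy the first $i$ coordinates and uncompute. To apply $\ket x\mapsto\ket{xg^{-1}}$, compute $xg^{-1}$ and erase $x$ using $x=(xg^{-1})g$.

The proof of Lemma~\ref{lem:fanout} fans out each cyclic coordinate with native gates, so a group element can act on many copies at once. A flag is applied by replacing the controlling element with the identity when the flag is zero. Charges are recorded as before. For each rejected block, compute $\tau\hat a_i\tau^{-1}$ from a fanned-out copy of $\tau$, apply the character phase, and uncompute. Each of these operations takes $O(1)$ layers.
\end{proof}

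Such a series exists whenever the commutator subgroup is solvable of bounded exponent and bounded derived length. Indeed, take $K_1=[\Gamma,\Gamma]$, and refine each abelian factor of its derived series by repeatedly passing to subgroups of $p$th powers. Theorem~\ref{thm:general} therefore covers the nilpotent groups of Ref.~\cite{ELS} as well as the solvable groups asked about there.

\section{Conclusion}

The constant-depth solution of the multiple-squares StateHSP extends to powers of every finite solvable group, for all hidden subgroups and with linear dependence on $1/\varepsilon$. The step that makes this possible is the removal of unwanted non-central measurements by further measurements.

Several questions remain. We do not claim that $\kappa$ is optimal when odd primes occur. In particular, the factor $m^{p-1}$ pays for decoding, which central layers do not need \cite{II}. Our circuits entangle different sites through ancillas, and we do not know whether this can be avoided for non-nilpotent $G$. Finally, for non-solvable $G$ we know of no polynomial-time algorithm on $G^N$ at any depth, even for the ordinary HSP. Subexponential algorithms are known there for certain hidden involutions \cite{AMR}.

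\end{document}
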